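# Degenerate Minimal Valid Inequalities for Integer Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimal valid functions of the semi-infinite relaxation of a mixed integer program with $q$ integer variables, including the degenerate ones, which take the value $+\infty$. For real data and any set of directions, every minimal valid function is a maximum of at most $2^q$ lexicographic linear forms. This bound is sharp. In the rational model we show that at most $2^q$ integral points certify minimality, we construct every minimal valid function exactly once, and we determine when the function attached to a maximal lattice-free convex set is unique. With one additional kind of obstruction, the certificate extends to functions on $\mathbb{R}^q$ whose domain spans the space.

## 1 Introduction

Take a mixed integer linear program and an optimal simplex tableau of its linear relaxation. Select $q$ rows whose basic variables must be integral. Forget the sign constraints on these variables, as in Gomory's corner polyhedron [12], and also the integrality constraints on the nonbasic variables. The rows become

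$$x=f+\sum_{r\in W} r s_r,\qquad x\in\mathbb{Z}^q,\qquad s\ge 0\text{ with finite support}. \tag{1}$$

Here $W$ is the set of nonbasic columns, and we assume $f\in\mathbb{R}^q\setminus\mathbb{Z}^q$. In the spirit of Gomory and Johnson [13], we let $W$ be any subset of $\mathbb{R}^q$, and we call the system $R_f(W)$. Throughout, $\mathbb{F}$ stands for $\mathbb{Q}$ or $\mathbb{R}$. The *semi-infinite relaxation* $R_f$ is the case $f\in\mathbb{F}^q$, $W=\mathbb{F}^q$.

Given $\psi:W\to\mathbb{R}\cup\{+\infty\}$, the *cost* of a solution of (1) is $\sum\psi(r)s_r$, summed over the support of $s$. The function $\psi$ is *valid* if every solution has cost at least 1 and, as in [6], some solution has finite cost. It is *minimal* if no other valid function lies below it. Its *domain* $\operatorname{dom}\psi$ is the set where it is finite, and it is *degenerate* if it takes the value $+\infty$.

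A function on $\mathbb{F}^q$ is *sublinear* if it is subadditive, vanishes at 0, and satisfies $\psi(\lambda r)=\lambda\psi(r)$ for positive $\lambda\in\mathbb{F}$. For such a function put

$$B_\psi:=\{x\in\mathbb{F}^q:\psi(x-f)\le 1\},\qquad K_\psi:=\{x\in\mathbb{F}^q:\psi(x-f)<1\}.$$

A convex set is *lattice-free* if its interior contains no integral point. We need the following theorem, for which complete proofs are given in [2, 3].

**Theorem 1.1.** (Lovász [14]) *Every full-dimensional lattice-free convex set in $\mathbb{R}^n$ lies in a maximal one. A full-dimensional maximal lattice-free convex set is the sum of a polytope and a proper rational linear subspace, and each of its facets has an integral point in its relative interior.*

Borozan and Cornuéjols [6, Theorem 1.2] treated the case $\mathbb{F}=\mathbb{Q}$. Their theorem says that a minimal valid function $\psi$ is nonnegative, sublinear and piecewise linear, and that $\operatorname{cl}(B_\psi)$ is a full-dimensional maximal lattice-free convex set containing $f$. Every such set arises in this way, and it determines $\psi$ when $f$ is an interior point. For finite $\psi$ they bound the number of pieces by $2^q$.

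The finite case has since been extended considerably. Basu, Conforti, Cornuéjols and Zambelli [3] handle real data with $W$ a linear subspace. The lattice is replaced by the integral points of a rational polyhedron in [4, 9], and by a general closed set in [7]. Bounds on the number of facets of the corresponding maximal sets are proved in [1, 15].

Much less is known about degenerate functions. Cornuéjols and Margot [8] describe the facets of $R_f$ for $q=2$. Zambelli [18] shows that degenerate functions give no additional cuts for finitely many rational columns. This does not extend to infinite $W$: a degenerate minimal function is finite on $W=\operatorname{dom}\psi$, and no finite valid function for $R_f$ lies below it there. To our knowledge, in general dimension there has been no bound on the number of pieces of a degenerate minimal function, no finite certificate of minimality, and no complete construction. We provide all three.

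A *lexicographic form* is a function $\ell:\mathbb{R}^q\to[-\infty,+\infty]$ given by

$$\ell(r)=\lim_{t\to+\infty}\,(t^ka^1+t^{k-1}a^2+\dots+ta^k+b)\cdot r, \tag{2}$$

where $0\le k\le q$ and $a^1,\dots,a^k,b\in\mathbb{R}^q$. Thus $\ell(r)=\pm\infty$ according to the sign of the first nonzero $a^j\cdot r$, and $\ell(r)=b\cdot r$ if all these numbers vanish.

**Theorem 1.2.** *Let $f\in\mathbb{R}^q\setminus\mathbb{Z}^q$ and $W\subseteq\mathbb{R}^q$. Every minimal valid function for $R_f(W)$ is the restriction to $W$ of a maximum of at most $2^q$ lexicographic forms. For each $q\ge2$ and both choices of $\mathbb{F}$, there are a point $f$ and a degenerate minimal valid function for $R_f$ that needs $2^q$ forms.*

Let $\psi$ be sublinear and valid for $R_f$. Call $z\in\mathbb{Z}^q$ *tight* if $\psi(z-f)=1$. At a tight point define the left derivative

$$D_z(r):=\sup_{\varepsilon>0}\frac{1-\psi(z-f-\varepsilon r)}{\varepsilon}=\lim_{\varepsilon\downarrow0}\frac{1-\psi(z-f-\varepsilon r)}{\varepsilon}, \tag{3}$$

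with $\varepsilon\in\mathbb{F}$. The two expressions agree by convexity.

Over $\mathbb{R}$, the set $K_\psi$ may contain an irrational flat piece that cannot be thickened without capturing an integral point. This forces $\psi(r)=+\infty$ in certain directions $r$, which we call *obstructed* (Definition 3.3). Over $\mathbb{Q}$ no direction is obstructed.

**Theorem 1.3.** *Let $\psi$ be a sublinear valid function for $R_f$. If $\mathbb{F}=\mathbb{R}$, assume that $\operatorname{dom}\psi$ spans $\mathbb{R}^q$. Then $\psi$ is minimal if and only if there is a set $Z$ of at most $2^q$ tight points such that*

$$\psi(r)=\max_{z\in Z}D_z(r) \tag{4}$$

*for every $r$ that is not obstructed and satisfies $0<\psi(r)\le+\infty$. In that case $\{x:\psi(x-f)=1\}$ is a union of at most $2^q$ faces of $B_\psi$, each with an integral point in its relative interior.*

Example 2.8 shows that the spanning assumption cannot be dropped.

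**Theorem 1.4.** *Let $\mathbb{F}=\mathbb{Q}$.*

*(a) The runs of the $q$-step construction in Definition 4.1 are in bijection with the minimal valid functions for $R_f$. Each step chooses at most $2^q$ convex sets, and the closure of each is a polyhedron with at most $2^q$ facets.*

*(b) Let $B$ be a full-dimensional maximal lattice-free convex set containing $f$. If, for every facet of $B$ through $f$, the rational points of that facet are collinear, then exactly one minimal valid function satisfies $\operatorname{cl}(B_\psi)=B$. Otherwise there is a continuum of them.*

So uniqueness always holds for $q\le2$. For $q\ge3$ and a rational polyhedron $B$, it holds exactly when $f$ is an interior point.

Our construction builds on [6, Definition 3.6]. For $q\ge3$ the recursion given there can stop too early (Example 4.2). We therefore use none of the results of [6] on degenerate functions, and we recover the main theorem of [6] along the way.

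Several tools come from elsewhere. Lexicographic forms are the linear extended functions of Waggoner [17], and their role as limits of linear functions is developed by Dudík, Schapire and Telgarsky [11]. Averkov [1] combines a Helly number with compactness to bound numbers of facets, and Section 2 uses the same idea. Counting parity classes is the classical argument behind [5, 10, 16], also used in [6]. The main new step is the descent in Section 3.2, which produces tight points without any continuity of $\psi$.

## 2 Minimal valid inequalities

For subsets of $\mathbb{F}^q$, convexity, faces, affine hulls and relative interiors (ri) are taken over $\mathbb{F}$. Closures are taken in $\mathbb{R}^q$. The following facts about a convex set $C$ hold over both fields, with the usual proofs. Each point of $C$ lies in the relative interior of exactly one face. A face that meets the relative interior of a convex subset of $C$ contains that subset. A face $G$ equals $C\cap\operatorname{aff}(G)$.

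A rational point in the real convex hull of rational points is a rational convex combination of them. Hence

$$\operatorname{ri}(C)=\operatorname{ri}(\operatorname{cl}(C))\cap\mathbb{F}^q. \tag{5}$$

When $\mathbb{F}=\mathbb{Q}$, a solution of cost less than 1 can be perturbed into a rational one with the same $x$, the same support, and cost less than 1. So in testing validity we may assume $s_r\in\mathbb{F}$. As in [6, Lemma 2.6], a sublinear $\psi$ is then valid if and only if the values $\psi(z-f)$, $z\in\mathbb{Z}^q$, are all at least 1 and not all infinite. In that case $K_\psi$ contains no integral point, and by (5) the set $\operatorname{cl}(K_\psi)=\operatorname{cl}(B_\psi)$ is lattice-free.

The *gauge* of a convex set $C\subseteq\mathbb{F}^q$ containing $f$ is

$$\gamma_C(r):=\inf\{t\in\mathbb{F}:\ t>0,\ f+r/t\in C\}\in[0,+\infty].$$

It is sublinear, and $\operatorname{ri}(C)\subseteq K_{\gamma_C}\subseteq C$. If $\varphi$ is nonnegative and sublinear with $K_\varphi\subseteq C$, then $\gamma_C\le\varphi$. If $C$ is full-dimensional, then $\operatorname{dom}\gamma_C$ is a full-dimensional cone, so $\gamma_C(z-f)$ is finite for some integral $z$.

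**Lemma 2.1.** *Let $(c_\nu)_{\nu\in I}$ be a family in $\mathbb{R}^q$ and let $\mathcal U$ be an ultrafilter on $I$. Then $r\mapsto\lim_{\mathcal U}c_\nu\cdot r$, with the limit taken in $[-\infty,+\infty]$, is a lexicographic form.*

*Proof.* We show by induction on $\dim V$ that, on each linear subspace $V$, the limit agrees with a form (2) having $k\le\dim V$. Replace each $c_\nu$ by its orthogonal projection on $V$. If $\lim_{\mathcal U}\|c_\nu\|$ is finite, then $c_\nu$ converges to a vector $b$, and we take $k=0$. Otherwise $c_\nu/\|c_\nu\|$ converges to a unit vector $a^1\in V$. The limit is then $+\infty$ where $a^1\cdot r>0$ and $-\infty$ where $a^1\cdot r<0$. Apply the induction hypothesis to $\{r\in V:a^1\cdot r=0\}$. □

The next proof uses Doignon's theorem [10]: a finite family of convex sets in $\mathbb{R}^q$ with no common integral point has a subfamily of at most $2^q$ sets with no common integral point.

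**Lemma 2.2.** *Let $\psi$ be valid for $R_f(W)$. There are lexicographic forms $\ell_1,\dots,\ell_{2^q}$ whose maximum $\varphi$ satisfies $\varphi\le\psi$ on $W$ and $\varphi(z-f)\ge1$ for all $z\in\mathbb{Z}^q$.*

*Proof.* Fix a finite set $X\subseteq\operatorname{dom}\psi$ and a positive integer $N$. Let

$$P_X:=\{c\in\mathbb{R}^q: c\cdot r\le\psi(r)\text{ for all }r\in X\}.$$

If $P_X$ were empty, Farkas' lemma would give $s\ge0$ supported on $X$ with $\sum rs_r=0$ and $\sum\psi(r)s_r<0$. Adding a large multiple of $s$ to a solution of finite cost would contradict validity. So $P_X\neq\emptyset$.

Let $z\in\mathbb{Z}^q$. Either the linear program $\max\{c\cdot(z-f):c\in P_X\}$ is unbounded or, by duality, its value is the cost of a solution of (1). In both cases some $c_z\in P_X$ has $c_z\cdot(z-f)\ge1$.

As $z$ ranges over the integral points of $[-N,N]^q$, the convex sets $\{x\in[-N,N]^q:c_z\cdot(x-f)<1\}$ have no common integral point. Doignon's theorem gives vectors $c^1_{X,N},\dots,c^{2^q}_{X,N}\in P_X$, repetitions allowed, such that

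$$\max_i\ c^i_{X,N}\cdot(z-f)\ge1\qquad\text{for all integral } z\in[-N,N]^q.$$

Take an ultrafilter $\mathcal U$ on the pairs $(X,N)$ that contains every set $\{(X,N):X\supseteq X_0,\ N\ge N_0\}$. Put $\ell_i(r):=\lim_{\mathcal U}c^i_{X,N}\cdot r$. These functions are lexicographic forms by Lemma 2.1, and both required inequalities pass to the limit. □

**Theorem 2.3.** *If $\psi$ is minimal in Lemma 2.2, then $\psi=\varphi$ on $W$.*

*Proof.* By (2), for real numbers $\alpha_j$ and $s_j>0$, every lexicographic form satisfies

$$\ell(r^j)\le\alpha_j\text{ for all }j\quad\Longrightarrow\quad\ell\Big(\sum s_jr^j\Big)\le\sum s_j\alpha_j. \tag{6}$$

The same implication holds with both inequalities reversed.

Let $\psi':W\to\mathbb{R}\cup\{+\infty\}$ satisfy $\varphi\le\psi'\le\psi$ on $W$. By (6), the $\psi'$-cost of any solution $(x,s)$ is at least $\varphi(x-f)\ge1$. So $\psi'$ is valid. If $\varphi(r)<\psi(r)$ for some $r\in W$, we could therefore lower $\psi$ at $r$, against minimality. □

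This is the first assertion of Theorem 1.2.

**Corollary 2.4.** *A minimal valid function for $R_f$ is sublinear. Its domain is a union of at most $2^q$ convex cones, on each of which it is linear.*

*Proof.* Sublinearity follows from Theorem 2.3, (2) and (6). The sets $\{r:\psi(r)=\ell_i(r)<+\infty\}$ cover the domain. If $r$ and $r'$ lie in the $i$th set, so does $r+r'$, because
$$\psi(r+r')\le\psi(r)+\psi(r')=\ell_i(r+r')\le\psi(r+r').\qquad\square$$

Call a valid function for $R_f$ *regular* if $\mathbb{F}=\mathbb{Q}$ or its domain spans $\mathbb{R}^q$. Every valid function below a regular one is regular.

**Lemma 2.5.** *A regular valid function $\psi$ is nonnegative, and some minimal valid function lies below it.*

*Proof.* Suppose $\psi(\bar r)<0$. If $\mathbb{F}=\mathbb{Q}$, argue as in [6, Lemma 2.1]: in a solution of finite cost, increase $s_{\bar r}$ by a large $\lambda$ with $\lambda\bar r$ integral. The cost drops below 1.

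If $\mathbb{F}=\mathbb{R}$, choose a basis of $\mathbb{R}^q$ in $\operatorname{dom}\psi$, and a ball $E$ of radius $\sqrt q$ in the cone it generates. For each $\lambda>0$ the ball $f+\lambda\bar r+E$ contains an integral point. This gives a solution of cost at most $\lambda\psi(\bar r)$ plus a constant independent of $\lambda$, again a contradiction.

Thus all valid functions below $\psi$ are nonnegative. The infimum of a chain of them is valid, since each solution has finite support. Zorn's lemma gives a minimal one. □

**Example 2.6.** Let $q=3$, $f=(\frac12,0,0)$ and

$$\psi(r):=\begin{cases}r_3&\text{if }r_3>0,\\ r_2&\text{if }r_3=0,\ r_2>0,\\ 2|r_1|&\text{if }r_3=r_2=0,\\ +\infty&\text{otherwise.}\end{cases}$$

This function is the maximum of the four lexicographic forms

$$r_3,\qquad \lim_{t\to+\infty}(-tr_3+r_2),\qquad \lim_{t\to+\infty}(-t^2r_3-tr_2\pm2r_1).$$

It is sublinear and valid. We show in Example 3.7 that it is minimal.

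**Example 2.7.** Let $q\ge2$ and $\Omega:=\{x:\sum_i|x_i-\frac12|\le\frac q2\}$. This lattice-free set is maximal, since each facet has a 0,1 point in its relative interior. Let $f$ be its vertex $(\frac{q+1}2,\frac12,\dots,\frac12)$. The gauge of $(\operatorname{int}\Omega\cup\{f\})\cap\mathbb{F}^q$ is valid and regular. Let $\psi$ be a minimal valid function below it.

The lattice-free set $\operatorname{cl}(K_\psi)$ contains $\Omega$, so it equals $\Omega$. Hence $\psi(1,0,\dots,0)=+\infty$, and $\psi$ is degenerate.

Suppose $\psi$ were a maximum of fewer than $2^q$ forms. One of them would satisfy $\ell(x-f)\ge1$ at two distinct 0,1 points, and hence at their midpoint. But this midpoint is interior to $\Omega$, so it lies in $K_\psi$. This contradiction completes the proof of Theorem 1.2.

**Example 2.8.** Let $\mathbb{F}=\mathbb{R}$, $q=2$ and $f=(1,\sqrt2)$. Put $\psi(tf):=-2t$ for $t\in\mathbb{R}$, and $\psi:=+\infty$ off the line $\mathbb{R}f$. Every solution of finite cost has $x=0$ and cost 2, so $\psi$ is valid.

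A value $\psi(r)$ on the line cannot be lowered, since $s_r$ and $s_{-r}$ can be increased together without bound. A value off the line cannot be made finite, by Lemma 2.5. So $\psi$ is minimal, although it takes negative values and has no tight point.

## 3 Tight integral points

In this section $\psi$ is a sublinear valid function for $R_f$, and $K:=K_\psi$.

### 3.1 Derivatives at tight points

**Lemma 3.1.** *If $z$ is tight and $\varphi\le\psi$ is sublinear and valid, then $D_z\le\varphi$. In particular $D_z\le\psi$.*

*Proof.* For every $\varepsilon>0$ we have $1\le\varphi(z-f)\le\varepsilon\varphi(r)+\psi(z-f-\varepsilon r)$. □

For a tight point $z$, let $\Phi(z)$ be the face of $B_\psi$ that has $z$ in its relative interior.

**Lemma 3.2.** *There is a set $Z$ of at most $2^q$ tight points such that every tight point $y$ satisfies $D_y\le D_z$ for some $z\in Z$.*

*Proof.* Let $y,z$ be tight with $y\in\Phi(z)$. Write $z=\lambda y+(1-\lambda)y'$ with $y'\in B_\psi$ and $0<\lambda<1$. Then

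$$\psi(z-f-\lambda\varepsilon r)\le\lambda\,\psi(y-f-\varepsilon r)+1-\lambda,$$

and (3) gives $D_y\le D_z$.

Distinct nested faces have distinct dimensions. So every face $\Phi(y)$ lies in an inclusionwise maximal face of this kind. Form $Z$ by choosing, for each of these maximal faces, one tight point in its relative interior.

Suppose two points $z\ne z'$ of $Z$ are congruent modulo 2. Their midpoint $w$ is integral and lies in $B_\psi$, so it is tight. Then $\Phi(w)$ contains the distinct faces $\Phi(z)$ and $\Phi(z')$, against their maximality. Hence $|Z|\le2^q$. □

### 3.2 Descending chains

A *lattice flat* is an affine subspace $A$ of $\mathbb{F}^q$, of dimension at least 1, that is spanned by integral points. A set $C\subseteq A$ is *wide* in $A$ if every function $x\mapsto c\cdot x$ with $c\in\mathbb{Z}^q$ that is nonconstant on $A$ is unbounded on $C$.

**Definition 3.3.** *A* wall *of $\psi$ is a lattice flat $A$ such that $K\cap A$ is wide in $A$ and spans a hyperplane of $A$. A direction $r$ is* obstructed *if $\psi(y-f-\lambda r)<+\infty$ for some wall $A$, some $y\in A\setminus\operatorname{aff}(K\cap A)$ and some $\lambda>0$.*

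Part (a) of the next lemma is a qualitative form of the flatness theorem.

**Lemma 3.4.**

*(a) A convex set that spans a lattice flat $A$ and is wide in $A$ contains an integral point.*

*(b) If $\mathbb{F}=\mathbb{Q}$, there are no walls.*

*(c) If $r$ is obstructed and $\varphi\le\psi$ is sublinear and valid, then $\varphi(r)=+\infty$. In particular $\psi(r)=+\infty$.*

*Proof.* (a) Suppose the set $C$ has no integral point. By (5), its closure is lattice-free and full-dimensional in $\operatorname{cl}(A)$. Theorem 1.1, applied to the lattice $A\cap\mathbb{Z}^q$, gives $C\subseteq P+L$. Here $P$ is a polytope and $L$ is a proper rational subspace of the direction space of $\operatorname{cl}(A)$. Some $c\in\mathbb{Z}^q$ is orthogonal to $L$ and nonconstant on $A$. It is bounded on $C$, a contradiction.

(b) Over $\mathbb{Q}$, every hyperplane of $A$ is a level set of an integral linear function that is nonconstant on $A$.

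(c) Let $A,y,\lambda$ be as in Definition 3.3, and suppose $\varphi(r)$ is finite. Then
$$\varphi(y-f)\le\lambda\varphi(r)+\psi(y-f-\lambda r)<+\infty.$$
Take $k\in K\cap A$. Since $\varphi(k-f)<1$, the point $k+\mu(y-k)$ lies in $K_\varphi$ for small $\mu>0$. So $K_\varphi\cap A$ contains $K\cap A$ and spans $A$. By (a) it contains an integral point, against the validity of $\varphi$. □

Write $y\prec x$ if $y=\lambda x+(1-\lambda)k$ for some $k\in K$ and some $\lambda\in\mathbb{F}$ with $0<\lambda<1$. Equivalently, for some such $\lambda$,

$$\psi\big(y-f-\lambda(x-f)\big)<1-\lambda. \tag{7}$$

The relation $\prec$ is transitive because $K$ is convex. Also, $x\prec x$ implies $x\in K$.

**Lemma 3.5.** *If $z^1\succ z^2\succ\cdots$ is an infinite sequence of integral points, then there is a wall $A$ such that some $z^n$ lies in $A\setminus\operatorname{aff}(K\cap A)$.*

*Proof.* The points are distinct, since none lies in $K$. Choose an infinite subsequence whose affine hull $A$ has the smallest possible dimension, and let $y$ be its first term. Then $A$ is a lattice flat.

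Every later term has the form $\lambda y+(1-\lambda)k$ with $0<\lambda<1$ and $k\in K$, and this forces $k\in A$. So the subsequence lies in the convex hull of $\{y\}\cup(K\cap A)$, and this set spans $A$.

Suppose some $c\in\mathbb{Z}^q$ is nonconstant on $A$ and bounded on $K\cap A$. Then it is bounded on the subsequence, where it takes integer values. It is therefore constant on a further infinite subsequence, whose affine hull has smaller dimension than $A$. This contradicts the choice of $A$.

Hence $K\cap A$ is wide in $A$. It contains no integral point, so by Lemma 3.4(a) it does not span $A$. It must then span a hyperplane of $A$ that misses $y$. □

**Lemma 3.6.** *Let $\psi$ be minimal and regular, and let $\psi(x-f)>1$. Then $x-f$ is obstructed, or $D_z(x-f)>1$ for some tight point $z$.*

*Proof.* We first find an integral point $z\prec x$. Lower the value of $\psi$ at $x-f$ to 1. By minimality, some solution $(z,s)$ now has cost less than 1. Put $\lambda:=s_{x-f}$, which is positive because $\psi$ is valid. Sublinearity, applied to the other terms of the solution, gives (7) with $y=z$. Since $\psi\ge0$, we get $\lambda<1$. Thus $z\prec x$.

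If $z$ is not tight, then $\psi(z-f)>1$, and we repeat the argument with $z$ in place of $x$.

If the process stops, transitivity gives a tight point $z\prec x$. Then (7) and (3) yield $D_z(x-f)>1$.

If it does not stop, Lemma 3.5 gives a wall $A$ and a point $y\in A\setminus\operatorname{aff}(K\cap A)$ with $y\prec x$. By (7), the direction $x-f$ is obstructed. □

### 3.3 The criterion for minimality

*Proof of Theorem 1.3.* Suppose a set $Z$ with the stated property exists. By Lemma 2.5 and Corollary 2.4, there is a minimal valid $\varphi\le\psi$, and it is nonnegative and sublinear. If $\psi(r)=0$, then $\varphi(r)=0$. If $r$ is obstructed, then $\varphi(r)=+\infty$ by Lemma 3.4(c). For every other $r$, Lemma 3.1 and (4) give $\varphi(r)\ge\psi(r)$. So $\psi=\varphi$ is minimal.

Conversely, let $\psi$ be minimal and take $Z$ from Lemma 3.2. Let $r$ be a direction that is not obstructed, and let $\alpha\in\mathbb{F}$ satisfy $0<\alpha<\psi(r)$. The direction $r/\alpha$ is not obstructed either, and each $D_z$ is positively homogeneous. Lemma 3.6 with $x=f+r/\alpha$, followed by Lemma 3.2, gives $\max_{z\in Z}D_z(r)>\alpha$. Letting $\alpha$ increase to $\psi(r)$ and using Lemma 3.1, we obtain (4).

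It remains to describe the level set.

**Claim:** If $0<\psi(r)<+\infty$, there is $z\in Z$ such that

$$\psi(z-f-\varepsilon r)=1-\varepsilon\psi(r)\qquad\text{for all small }\varepsilon>0. \tag{8}$$

By Lemma 3.4(c), $r$ is not obstructed, so $D_z(r)=\psi(r)$ for some $z\in Z$. For small $\varepsilon>0$, each of the functions $\varepsilon\mapsto\ell_i(z-f-\varepsilon r)$ given by Theorem 2.3 is affine, identically $+\infty$, or identically $-\infty$. On a smaller interval their maximum coincides with one of them. Since the limit in (3) is the finite number $\psi(r)$, that function is $1-\varepsilon\psi(r)$. This proves the claim.

Now let $\psi(x-f)=1$. Apply (8) with $r=x-f$ and $\varepsilon<1$. It shows that $z=\varepsilon x+(1-\varepsilon)x'$ for some $x'\in B_\psi$, so $x\in\Phi(z)$. Conversely, every $x\in\Phi(z)$ occurs in such a representation of $z$, and convexity then forces $\psi(x-f)=1$. The level set is therefore $\bigcup_{z\in Z}\Phi(z)$. □

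**Example 3.7.** For the function of Example 2.6, the derivatives $D_z$ at the tight points $(0,0,1)$, $(0,1,0)$, $(1,0,0)$ and $(0,0,0)$ are the four forms listed there. So that function is minimal.

Next let $\mathbb{F}=\mathbb{R}$ and keep $f=(\frac12,0,0)$. Define $\psi(r):=r_3$ if $r_3>0$, $\psi(r):=0$ on the line spanned by $(1,\sqrt2,0)$, and $\psi(r):=+\infty$ elsewhere. This function is sublinear, valid and regular. Its tight points are the integral points with $z_3=1$, and $D_z(r)=r_3$ for all of them. Thus tight points certify none of its infinite values.

However, the plane $x_3=0$ is a wall, and every $r$ with $\psi(r)=+\infty$ is obstructed. To see this, take $\lambda=1$, with $y=f+r$ if $r_3=0$ and any admissible $y$ if $r_3<0$. So $\psi$ is minimal, and obstructions cannot be omitted from Theorem 1.3.

Zambelli [18] shows that, on finitely many rational directions, a degenerate minimal function is dominated by a finite one. Theorem 1.3 turns this domination into equality.

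**Corollary 3.8.** *Let $\mathbb{F}=\mathbb{Q}$, let $\psi$ be minimal, let $X\subseteq\mathbb{Q}^q$ be finite and let $N>0$. Some finite minimal valid function $\psi'$ satisfies $\psi'=\psi$ on $X\cap\operatorname{dom}\psi$ and $\psi'\ge N$ on $X\setminus\operatorname{dom}\psi$.*

*Proof.* For $r\in X$ with $\psi(r)>0$, put $\alpha_r:=\psi(r)$ if this is finite, and $\alpha_r:=N$ otherwise. By (8) in the first case and (4) in the second, there are a tight point $z$ and a rational $\varepsilon>0$ such that $r':=z-f-\varepsilon r$ satisfies $\psi(r')\le1-\varepsilon\alpha_r$. Let $Y$ consist of these vectors $r'$ together with $X\cap\operatorname{dom}\psi$.

Some finite minimal valid $\psi'$ satisfies $\psi'\le\psi$ on $Y$. This is Zambelli's result, and we include a short argument. Let $Y'$ be $Y$ together with the unit vectors and their negatives. The basic solutions of the systems $\sum_{r\in Y'}rs_r=x-f$, for $x\in\mathbb{Z}^q$, have a common denominator $\Delta$. Assign the values of $\psi$ on $Y$, the value $\Delta$ on $Y'\setminus Y$, and $+\infty$ elsewhere. For each $x$, some cheapest solution is basic. Either it is supported on $Y$, or it has a coordinate at least $1/\Delta$ in $Y'\setminus Y$. In both cases it costs at least 1, so the new function is valid. A minimal valid $\psi'$ below it is sublinear and finite on $Y'$, hence finite everywhere.

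For each pair $r,r'$ above,
$$1\le\psi'(z-f)\le\varepsilon\psi'(r)+\psi'(r')\le\varepsilon\psi'(r)+1-\varepsilon\alpha_r.$$
Hence $\psi'(r)\ge\alpha_r$. Together with $0\le\psi'\le\psi$ on $Y$, this gives the result. □

## 4 Maximal lattice-free convex sets

In this section $\mathbb{F}=\mathbb{Q}$. For a convex set $G$ containing $f$, call a convex set $M\subseteq G$ *admissible* if $f\in M$ and the interior of $M$ relative to $\operatorname{aff}(G)$ contains no integral point.

An interior point of the union of a chain of convex sets is interior to a simplex contained in one member of the chain. So by Zorn's lemma every admissible set lies in a maximal one.

### 4.1 Constructing all minimal valid functions

**Definition 4.1.** *Set $C_q:=\mathbb{Q}^q$. For $d=q,q-1,\dots,1$, perform the following step $d$. Call a face $G$ of $C_d$* active *if it has dimension $d$, contains $f$, and has an integral point in its relative interior. For each active $G$, choose a maximal admissible set $M_G\subseteq G$, and put*

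$$C_{d-1}:=C_d\setminus\bigcup_{G\text{ active}}(G\setminus M_G).$$

*A* run *is a complete sequence of such choices. Its* output *is the gauge of $C_0$.*

Since $G$ is a face and $M_G$ is convex, the set $C_d\setminus(G\setminus M_G)$ is convex. The set $C_{d-1}$ is an intersection of such sets, so it is convex and contains $f$.

**Example 4.2.** Let $q=3$ and $f=(\frac12,0,0)$. Choose the slab $0\le x_3\le1$ at step 3. At step 2, choose the strip $0\le x_2\le1$ in the face $x_3=0$.

The recursion of [6, Definition 3.6] visits only faces of the slab, so it stops here. It assigns the value 0 to $r=(1,0,0)$. Since $f+\frac12r$ is integral, the resulting function is not valid, contrary to [6, Lemma 3.8].

In Definition 4.1 the line $x_2=x_3=0$ has become an active face. Step 1 reduces it to the segment $0\le x_1\le1$, and the output is the function of Example 2.6.

**Lemma 4.3.** *Every run has the following properties.*

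*(a) If $G$ is active at step $d$, then $\dim M_G=d$ and $\operatorname{ri}(M_G)\subseteq C_0$.*

*(b) For $0\le d\le q$, no face of $C_d$ that contains $f$ and has dimension greater than $d$ has an integral point in its relative interior.*

*(c) At most $2^q$ faces are active at each step.*

*Proof.* (a) Suppose $\dim M_G<d$. Then $M_G\subseteq\{x:c\cdot x=\beta\}$ for some $c\in\mathbb{Z}^q$ that is nonconstant on $G$. After a change of signs, some $y\in G$ has $c\cdot y>\beta$. The set $\{x\in G:\beta\le c\cdot x\le\lfloor\beta\rfloor+1\}$ is admissible. It contains $M_G$ and the points of the segment $[f,y]$ near $f$, against maximality.

Every other face that is active at step $d$ or later has dimension at most $d$. If it met $\operatorname{ri}(M_G)$, it would contain this $d$-dimensional set. That is impossible at a later step, and at step $d$ it would force the face to equal $G$. So no point of $\operatorname{ri}(M_G)$ is ever removed.

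(b) The statement is trivial for $d=q$. Assume it for $d$. Let $G'$ be a face of $C_{d-1}$ with $f\in G'$, $\dim G'\ge d$, and an integral point $z\in\operatorname{ri}(G')$. The face $G$ of $C_d$ with $z\in\operatorname{ri}(G)$ contains $G'$. By the induction hypothesis $\dim G=\dim G'=d$. So $G$ is active and $G'\subseteq M_G$. Then $z$ is interior to $M_G$ relative to $\operatorname{aff}(G)$, a contradiction.

(c) Pick an integral point in the relative interior of each active face. If two were congruent modulo 2, their midpoint would be integral. It would lie in the relative interior of a face of $C_d$ containing two distinct active faces, against (b). □

*Proof of Theorem 1.4(a).* Let $\gamma$ be the output of a run, and let $G$ be active at some step. A segment from $f$ to a point of $\operatorname{ri}(M_G)$ can be prolonged within $\operatorname{ri}(M_G)\subseteq C_0$. Since also $K_\gamma\subseteq C_0$, we get

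$$\operatorname{ri}(M_G)\subseteq K_\gamma\cap G\subseteq M_G. \tag{9}$$

**Claim 1:** $\gamma$ is valid.

Suppose $\gamma(z-f)<1$ for an integral $z$. Then $z$ lies strictly between $f$ and a point of $C_0$. The face of $C_0$ with $z$ in its relative interior contains $f$ and has positive dimension, against Lemma 4.3(b). Moreover $C_0$ is full-dimensional by Lemma 4.3(a), so some solution has finite cost.

**Claim 2:** $\gamma$ is minimal.

Let $\varphi\le\gamma$ be a minimal valid function. We show by descending induction that $K_\varphi\subseteq C_d$ for all $d$. Assume this for $d$, and let $G$ be active at step $d$. By (9), $K_\varphi\cap G$ contains $\operatorname{ri}(M_G)$. So the convex hull $M'$ of $M_G\cup(K_\varphi\cap G)$ has the same closure as $K_\varphi\cap G$. The latter set contains no integral point, so $M'$ is admissible by (5). Maximality gives $M'=M_G$. As this holds for every active $G$, we have $K_\varphi\subseteq C_{d-1}$.

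Finally, $K_\varphi\subseteq C_0$ gives $\gamma\le\varphi$.

**Claim 3:** Every minimal valid function $\psi$ is the output of exactly one run.

For each active $G$, the set $K_\psi\cap G$ is admissible, so we may choose $M_G$ to contain it. Then $K_\psi\subseteq C_d$ for all $d$, and the output $\gamma$ satisfies $\gamma\le\psi$. By Claim 1 and minimality, $\gamma=\psi$.

In any run, $G\cap\operatorname{cl}(M_G)$ is admissible and hence equals $M_G$. By (9),
$$M_G=G\cap\operatorname{cl}(K_\gamma\cap G).$$
So the output determines the choices, one step after another.

**Claim 4:** Each $\operatorname{cl}(M_G)$ is a polyhedron with at most $2^q$ facets.

Write $\gamma=\max_i\ell_i$ as in Theorem 2.3. Let $A$ be the real affine hull of $G$, which contains $f$. By (2), each set $\{x\in A:\ell_i(x-f)<1\}$ is all of $A$ or lies between an open half-space of $A$ and its closure. Let $P$ be the intersection of these closed half-spaces.

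Since $K_\gamma\cap G=K_\gamma\cap A$, the polyhedron $P$ contains $K_\gamma\cap G$, and every rational point interior to $P$ in $A$ lies in $K_\gamma\cap G$. By (9), $P$ is full-dimensional in $A$, so such points are dense in $P$. Thus $P=\operatorname{cl}(K_\gamma\cap G)=\operatorname{cl}(M_G)$.

The four claims and Lemma 4.3(c) prove part (a). □

### 4.2 Uniqueness

By (5) and Theorem 1.1, the possible choices at step $q$ are exactly the sets $B\cap\mathbb{Q}^q$, where $B$ is a full-dimensional maximal lattice-free convex set containing $f$. By (9), the output $\psi$ of a run that starts with this choice satisfies $\operatorname{cl}(B_\psi)=B$. Together with Corollary 2.4 and Lemma 2.5, this recovers [6, Theorem 1.2]. We now count the functions attached to $B$.

*Proof of Theorem 1.4(b).* Suppose first that the rational points of each facet through $f$ are collinear. For $q=1$ the run has a single step, so assume $q\ge2$.

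A proper face of $B\cap\mathbb{Q}^q$ that contains $f$ lies in a facet of $B$ through $f$, so it has dimension at most 1. Hence no face is active at a step $d$ with $1<d<q$. Let $G$ be active at step 1. The point $f$ lies strictly between two consecutive integral points $z^-,z^+$ of the line $\operatorname{aff}(G)$. The only maximal admissible subset of $G$ is $G\cap[z^-,z^+]$. So exactly one run starts with $B\cap\mathbb{Q}^q$.

Now suppose that some facet $F$ through $f$ has three rational points that are not collinear. By Theorem 1.1 there is an integral point $z\in\operatorname{ri}(F)$. After moving $z$ towards $f$, we may assume that it is the only integral point of $[f,z]$. Let $\Pi$ be the real plane spanned by $f$, $z$ and a rational point of $F$ not collinear with them.

For each real line $L\subseteq\Pi$ that contains $z$ and not $f$, form a triangle with apex $f$ whose base is a segment of $L$ centered at $z$. Take the base so short that the triangle lies in $F$ and contains no integral point other than $z$. Let $T_L$ be its relative interior.

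The set $(\operatorname{int}B\cup T_L\cup\{f\})\cap\mathbb{Q}^q$ is convex and full-dimensional, and it contains no integral point. So its gauge is valid. Let $\psi_L$ be a minimal valid function below this gauge. Then $K_{\psi_L}$ contains all rational points of $\operatorname{int}B$ and of $T_L$. Its closure is lattice-free and contains $B$, so it equals $B$.

Let $L\neq L'$. The only line of $\Pi$ through $z$ that has $T_L$ on one side is $L$, and likewise for $L'$. Hence $z$ is interior, relative to $\Pi$, to the convex hull of $T_L\cup T_{L'}$. If $\psi_L=\psi_{L'}$, then (5), applied to $K_{\psi_L}\cap\Pi$, would give $z\in K_{\psi_L}$. This contradicts validity.

The functions $\psi_L$ are therefore distinct, and there is a continuum of them. There cannot be more, since $\mathbb{Q}^q$ is countable. □

## 5 Conclusion

The bound of $2^q$ pieces for minimal valid functions needs no assumption of finiteness or rationality, and no structure on the set of directions, once linear functions are replaced by lexicographic forms. In the rational semi-infinite relaxation, at most $2^q$ integral points certify minimality, and a recursion of depth $q$ lists all minimal valid functions without repetition.

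Over the reals the certificate survives, together with irrational obstructions, for functions whose domain spans the space. The construction and the uniqueness criterion are proved here only over the rationals. We have also not determined which degenerate minimal functions are extreme when $q\ge3$.
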